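\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A short proof of the shallow network\\ representation of polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Beknazaryan's theorem on the exact representation of $d$-variate polynomials of degree $R$ by shallow neural networks with bounded width and weights. The proof uses only the polarization identity and Cramer's rule. It also gives width $\binom{R+d}{d}$ and weights that grow at most exponentially in $R$.

\vskip.2cm\noindent{\bf Keywords}: neural networks, polynomials, polarization identity, Auerbach basis
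\end{abstract}

\section{Introduction}
Many approximation results for neural networks are obtained by passing through polynomials. To make such a passage quantitative, one needs to know both how many neurons a polynomial requires and how large their weights must be. For a fixed piecewise polynomial activation function $\rho$, the main theorem of Beknazaryan \cite[Theorem 2.1]{Bek} bounds both quantities. It represents on $[0,1]^d$ every polynomial of degree $R$ with coefficients in $[-C,C]$ by a shallow network with $2(R+d)^d$ neurons, whose parameters are at most
\begin{equation}\label{B}
B:=2C(R+d)^{d-1}(4d)^{2(R+d)^{2d-1}}
\end{equation}
in absolute value.

It has long been known that polynomials are linear combinations of powers of affine functions, and that $\binom{R+d}{d}$ powers suffice; see the works \cite{CL} and \cite{Mh}. The difficulty is to bound the weights at the same time. The proof in \cite{Bek} encodes the monomials of each degree by integers, solves a linear system using a theorem on generalized Vandermonde determinants, and then chooses geometric nodes and applies an estimate for inverse Vandermonde matrices. For ReLU$^k$ networks, He, Mao and Xu \cite[Lemmas 1 and 2]{HMX} reduce the problem to ordinary Vandermonde matrices by induction on $d$, and bound the inverses by a theorem of Gautschi. Another tool is the polarization identity of Mazur and Orlicz \cite{MO}. A variant of it gives the approximate product gates of \cite{LTR}, and the sizes of the coefficients in such decompositions are studied in \cite{J}. Closest to our first step, Hu and Xu \cite[Lemma 2.6]{HX} use this identity to show that shallow ReLU$^k$ networks represent all polynomials of degree at most $k$. Their lemma bounds neither width nor weights. For fixed $d$, polarizing all monomials of degree at most $R$ produces on the order of $R^{d+1}$ neurons, which is more than the theorem allows.

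In this note we show that polarization suffices once it is followed by one selection: among the neurons it produces, keep a basis with the largest determinant. The width is then the dimension of the space of polynomials, and the bound on the weights is immediate from maximality. No Vandermonde matrix, choice of nodes or induction is needed, and no determinant has to be evaluated. The selection is also a classical device. It is the one used to prove Auerbach's lemma and to construct the barycentric spanners of \cite{AK}. Our contribution is the observation that these two devices together prove the theorem, with better bounds. The univariate regression result of \cite{Bek} concerns another activation function, is independent of this theorem, and is not considered here.

\section{Multivariate polynomials}
Fix integers $d\geq1$ and $R\geq0$. The activation function of \cite{Bek} vanishes on $(-\infty,0]$ and satisfies
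\begin{equation}\label{rho}
\rho(r-1+t)=r-1+t^r,\qquad t\in[0,1],\quad r=1,2,\ldots
\end{equation}
A \emph{neuron} with weights $w_1,\ldots,w_d$ and bias $v$ is the function $\mathbf{x}\mapsto\rho(v+\sum_{i=1}^d w_ix_i)$ on $[0,1]^d$. A \emph{shallow $\rho$-network of width $P$} is a linear combination $\sum_{j=1}^Pu_jg_j$ of neurons, and the numbers $u_j$ are its \emph{output weights}.

We begin with the polarization identity, written in terms of $\rho$. The cancellation argument is that of Bochnak and Siciak \cite{BS}; see also the appendix of \cite{T}.

\begin{lemma}\label{pol}
For $r\geq1$ and $y_1,\ldots,y_r\in[0,1]$,
\begin{equation}\label{id}
y_1\cdots y_r=\frac{r^r}{r!}\sum_{\varepsilon\in\{0,1\}^r}(-1)^{r-\varepsilon_1-\cdots-\varepsilon_r}\,
\rho\Big(r-1+\frac{\varepsilon_1y_1+\cdots+\varepsilon_ry_r}{r}\Big).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{rho}, the value of $\rho$ in the sum is $r-1+r^{-r}(\varepsilon_1y_1+\cdots+\varepsilon_ry_r)^r$. Expand the power. Every term that lacks some $\varepsilon_i$, including the constant $r-1$, cancels in the alternating sum over that $\varepsilon_i$. What remains is $r^{-r}r!\,\varepsilon_1\cdots\varepsilon_r\,y_1\cdots y_r$, which contributes only for $\varepsilon=(1,\ldots,1)$.
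\end{proof}

The polynomials of degree at most $R$, viewed as functions on $[0,1]^d$, form a space $\mathcal{P}$ of dimension $N:=\binom{R+d}{d}$. By the determinant of $N$ such polynomials we mean the determinant of their coefficient vectors.

\begin{theorem}\label{main}
There are neurons $g_1,\ldots,g_N$, with weights in $[0,1]$ and biases in $[0,\max\{R-1,1\}]$, such that every $p\in\mathcal{P}$ with coefficients bounded by $C$ can be written as
$$p=\sum_{j=1}^Nu_jg_j\qquad\text{with}\qquad|u_j|\leq CN(2e)^R.$$
\end{theorem}
\begin{proof}
The monomial $1$ is the neuron $\rho(1)$. Every other monomial in $\mathcal{P}$ is a product of $r\leq R$ coordinates, possibly repeated, so \eqref{id} writes it as a combination of $2^r$ neurons with coefficients of modulus $r^r/r!\leq e^r$. Let $G$ be the finite set of all neurons used. Their weights and biases lie in the stated ranges, they belong to $\mathcal{P}$ by \eqref{rho}, and they span $\mathcal{P}$. Summing over the $N$ monomials gives
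$$p=\sum_{g\in G}a_gg,\qquad \sum_{g\in G}|a_g|\leq CN(2e)^R.$$

Choose $g_1,\ldots,g_N\in G$ maximizing $|\det(g_1,\ldots,g_N)|$. Since $G$ spans $\mathcal{P}$, the maximum is positive and these neurons form a basis. By Cramer's rule, the $j$-th coordinate of $p$ in this basis is
$$u_j=\sum_{g\in G}a_g\,\frac{\det(g_1,\ldots,g_{j-1},g,g_{j+1},\ldots,g_N)}{\det(g_1,\ldots,g_N)}.$$
By maximality each quotient lies in $[-1,1]$. Hence $|u_j|\leq\sum_{g\in G}|a_g|\leq CN(2e)^R$.
\end{proof}

Comparing the constants, we recover \cite[Theorem 2.1]{Bek}.

\begin{corollary}\label{cor}
Let $B$ be given by \eqref{B} and suppose that $B\geq\max\{R-1,1\}$, as is the case whenever $C\geq1$. Then each $p\in\mathcal{P}$ with coefficients in $[-C,C]$ equals a shallow $\rho$-network of width $2(R+d)^d$ all of whose weights and biases lie in $[-B,B]$.
\end{corollary}
\begin{proof}
We have $N\leq(R+d)^d$, and the width can be increased by adding zero neurons. Also $N\leq(d+1)^R$, since each monomial in $\mathcal{P}$ is a product of $R$ factors from $\{1,x_1,\ldots,x_d\}$. Therefore
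$$CN(2e)^R\leq C(2e(d+1))^R\leq C(4d)^{2R}\leq B.$$
The hidden weights and the biases are at most $\max\{R-1,1\}\leq B$.
\end{proof}

The lower bound on $B$ is not stated in \cite{Bek}, but the construction there also uses the bias $R-1$, and the statement is false for very small $C$. In fact, \emph{for $R\geq2$ the corollary covers every case in which a polynomial of degree $R$ has the asserted representation}. To see this, take a network of any width whose biases are all smaller than $R-1$. Near the origin all arguments of $\rho$ lie in $(-\infty,R-1)$, where $\rho$ has finitely many polynomial pieces, each of degree at most $R-1$. On a small ball in the cube, close to the origin and avoiding the finitely many hyperplanes where a neuron changes piece, the network is thus a polynomial of degree at most $R-1$. So it cannot equal a polynomial of degree $R$. Very small $C$ must be excluded for $R\leq1$ as well: if $B\leq1$, the value of an admissible network at the origin is at most $2(R+d)^dB^2=O(C^2)$, whereas $p(0)$ may equal $C$.

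We close with two comments on Theorem \ref{main}. First, its hidden layer is specified by a finite maximization rather than by a formula, but, as in \cite{Bek} and \cite{HMX}, it does not depend on $p$. Among hidden layers with this property the width $N$ is the smallest possible, because the span of the neurons must contain $\mathcal{P}$. Second, for fixed $d$ and $C$ the logarithm of the bound on the weights is $O(R)$, while $\log B$ has order $R^{2d-1}$.

\begin{thebibliography}{99}

\bibitem{AK} B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, \emph{J. Comput. System Sci.} 74 (2008), 97--114.

\bibitem{Bek} A. Beknazaryan, Shallow neural network representation of polynomials, arXiv:2208.08138.

\bibitem{BS} J. Bochnak and J. Siciak, Polynomials and multilinear mappings in topological vector spaces, \emph{Studia Math.} 39 (1971), 59--76.

\bibitem{CL} C. K. Chui and X. Li, Approximation by ridge functions and neural networks with one hidden layer, \emph{J. Approx. Theory} 70 (1992), 131--141.

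\bibitem{HMX} J. He, T. Mao and J. Xu, Expressivity and approximation properties of deep neural networks with ReLU$^k$ activation, arXiv:2312.16483.

\bibitem{HX} J. Hu and S. Xu, Exact neural representation of piecewise polynomials: optimal depth and function spaces, arXiv:2612.12557.

\bibitem{J} S. Janson, Tensor norms on ordered normed spaces, polarization constants, and exchangeable distributions, arXiv:1811.02450.

\bibitem{LTR} H. W. Lin, M. Tegmark and D. Rolnick, Why does deep and cheap learning work so well?, \emph{J. Stat. Phys.} 168 (2017), 1223--1247.

\bibitem{MO} S. Mazur and W. Orlicz, Grundlegende Eigenschaften der polynomischen Operationen, \emph{Studia Math.} 5 (1934), 50--68.

\bibitem{Mh} H. N. Mhaskar, Approximation properties of a multilayered feedforward artificial neural network, \emph{Adv. Comput. Math.} 1 (1993), 61--80.

\bibitem{T} E. G. F. Thomas, A polarization identity for multilinear maps, with an appendix by T. H. Koornwinder, arXiv:1309.1275.

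\end{thebibliography}
\end{document}
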